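# A Log-Rank Theorem for Cheap Talk

Claude

*Autonomous unpublished manuscript*

**Abstract.** Every cheap talk game has an equilibrium in which nothing is revealed. This paper determines how much can always be revealed in a finite game. The answer depends on the *rank* $r$ of the sender's utility, which is the number of features of the receiver's action that matter to her.

We prove that, for every prior and every receiver, some exact equilibrium narrows the state down to at most $r+1$ candidates. Thus at most $\log_2(r+1)$ bits are withheld. In the worst case over priors and receivers, both bounds are tight for every sender of rank $r$ with more than $r$ states. If the state includes $N$ independent binary issues, some exact equilibrium lets the receiver identify all but $O(\sqrt{rN})$ of them in expectation. This needs no separability, symmetry or common interest, and it is tight for $r\le N$.

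For constant $r$, we obtain a polynomial-time $(r+1)$-approximation of the receiver-optimal equilibrium when the receiver's utility is non-negative. For every fixed $r\ge3$, achieving any smaller constant factor is NP-hard.

## 1 Introduction

How much of her knowledge can a self-interested expert pass on, if she can neither prove her claims nor commit to being honest? This is the basic question about the *cheap talk* model of Crawford and Sobel [7]. General equilibrium existence theorems do not help with it, because the uninformative *babbling* equilibrium already satisfies them.

Babichenko, Talgam-Cohen, Xu and Zabarnyi [1] began the systematic algorithmic study of finite cheap talk games. They showed that it is NP-hard to approximate the sender's best equilibrium utility within a certain constant. It is also NP-hard to decide whether the receiver can do better than under babbling. They left the approximability of the receiver's optimum open, and obtained no positive algorithmic result for that objective.

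For the sender's objective, [1] discusses three tractable cases: state-independent sender's utility, two actions, and a constant number of states. In each of them, the sender's utility matrix has constant rank. *We show that this rank is exactly what governs, in the worst case, how much information the sender must withhold.* For ranks three and above, it also determines how well the receiver's optimum can be approximated.

### 1.1 Our Model and Results

We use the model of [1]. A sender (she) observes a state $\omega$ and sends one costless signal $\sigma$. A receiver (he) then takes an action $a$. The sender has *rank at most $r$* if her utility can be written as

$$u_S(\omega,a)=c(\omega)+\langle\theta_\omega,x_a\rangle,\qquad \theta_\omega,x_a\in\mathbb R^r. \tag{1}$$

A broker who cares only about her commission has rank at most one, however complicated the commission schedule is. A lobbyist who cares about $r$ consequences of a policy, with privately known weights, has rank at most $r$. The receiver's utility is unrestricted, and so are the numbers of states and actions.

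**The log-rank theorem (Theorem 3.1).** Every such game has an equilibrium in which each signal amounts to a list of at most $r+1$ states, one of which is the true state. Conversely, for every sender of rank exactly $r$ with more than $r$ states, some prior and receiver rule out shorter lists. In terms of conditional entropy, each such sender satisfies

$$\sup_{\text{prior, receiver}}\ \ \inf_{\text{equilibria}}\ H(\omega\mid\sigma)=\log_2(r+1).$$

**Many issues (Theorem 4.1).** A short list could consist of very different states. Our second result shows that, under independence, the listed states can be made to agree on almost everything. Suppose that the state determines $N$ independent binary issues. Then some equilibrium with lists of size at most $r+1$ lets the receiver guess all the issues with at most $27\sqrt{rN}$ expected mistakes. For every $r\le N$, some game forces $\sqrt{rN}/10$ mistakes. Hence revelation of almost all issues is guaranteed precisely when $r=o(N)$.

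**The approximation threshold (Theorem 5.1).** A receiver with non-negative utility can always obtain a $1/(r+1)$ share of his *full-information* utility in equilibrium. For constant $r$, we compute such an equilibrium in polynomial time. For every fixed $r\ge3$, it is NP-hard to approximate his best equilibrium utility within any constant factor below $r+1$. Without a bound on the rank, no constant factor is achievable unless P = NP. This answers the question of [1] about the receiver.

The existence results concern informative equilibria, which need not be the ones the sender prefers. They are useful when the rank is small relative to what the sender knows.

### 1.2 Our Techniques

We look for equilibria in which the expected feature vector $x_a$ is the same after every signal. This is difficult because $x_a$ depends on the posterior through the receiver's best response, which is nonlinear and discontinuous.

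We separate incentives from information with a device that we call an *interrogation*. In each round, an interrogator offers an $r$-dimensional sphere of binary questions, and an adversary decides which one is answered. Gromov's extension of the Borsuk–Ulam theorem implies that, against some adversary, the full transcript is an equilibrium signal. It therefore suffices to design interrogations that are informative against *every* adversary. The utilities play no part in that task.

For short lists, a quadratic potential suffices. For independent issues, we encode the issues by thresholds of a truncated Gaussian vector, and learn this vector at geometrically increasing precision. At each scale the adversary can protect $r$ directions, and it may steer them toward the coordinates that are still close to their thresholds. The main estimate shows that steering at precision $2^{-j}$ causes only $O(2^{-j/2}\sqrt{rN})$ mistakes.

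### 1.3 Related Literature

**Transparent motives.** The closest economic work is by Chakraborty and Harbaugh [6], to whom the idea of making the sender indifferent through the Borsuk–Ulam theorem is due. They obtain an influential equilibrium for a state-independent sender when the state is multidimensional. When her utility is *linear* in the receiver's estimate, they obtain revelation of all but one dimension. Lipnowski and Ravid [14] characterize the equilibrium payoffs of a state-independent sender, who gains credibility by degrading favorable information. They also generalize the fixed-point argument of [6]. Our results give tight bounds on the information lost, for arbitrary receivers and every rank.

**Multidimensional communication.** Battaglini [2] obtains full revelation with two senders. Levy and Razin [13] show that extra dimensions need not yield much communication. Asymptotically efficient outcomes with many issues are known for rankings [5] and, with commitment, for quotas [11]. Those results use symmetry and additive separability across issues, but allow high rank, so their assumptions and ours are incomparable. In recent work of Lipnowski and Ravid [15], low rank is a restriction on the receiver's action rule rather than on the sender's utility.

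**Topology and localization.** Lemma 2.3 is a form of the Borsuk–Ulam theorem behind Gromov's waist inequality [10]; see Memarian [16] for a detailed treatment. Gromov also introduced the idea of restricting each cut to a small sphere of directions, so that the final pieces are nearly $r$-dimensional. Simon, Spież and Toruńczyk [18] use a related topological theorem to split beliefs in repeated games. Our second interrogation is a discrete variant of Eldan's stochastic localization [8]. From Eldan, Koehler and Zeitouni [9] we borrow the idea of spending a positive semidefinite budget until it has low rank. Their decomposition preserves the mean of one test function and ends at rank-one Ising models. We need nonlinear constraints and posteriors concentrated in Hamming distance, which calls for the multiscale analysis.

**Complexity.** Our reduction uses the construction of [1] that makes an action optimal at exactly one prescribed posterior.

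### 1.4 Paper Organization

Section 2 presents the model and interrogations. Section 3 proves the log-rank theorem, and Section 4 treats independent issues. Section 5 gives the algorithm and the matching hardness result. Section 6 discusses extensions and open problems.

## 2 The Model

**Games and equilibria.** A game $\langle A,\Omega,\mu,u_S,u_R\rangle$ consists of $m$ actions, $n$ states, a full-support prior $\mu\in\Delta(\Omega)$ and utilities $u_S,u_R:\Omega\times A\to\mathbb R$. The sender uses a policy $\pi(\sigma\mid\omega)$ with finitely many signals. A signal $\sigma$ has probability $\lambda_\sigma>0$ and induces a posterior $p_\sigma$. The receiver answers it with a lottery $s_\sigma\in\Delta(A)$.

The profile is an *equilibrium* if two conditions hold:

- Each $s_\sigma$ is supported on best responses to $p_\sigma$.
- In each state, the sender uses only signals that maximize her expected utility in that state.

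As in [1], unused signals are treated as copies of a used signal.

**Rank and neutrality.** The sender's *rank* is the dimension of the affine hull of the vectors $u_S(\cdot,a)\in\mathbb R^\Omega$. Equivalently, it is the least $r$ for which a representation (1) exists. In a representation of least dimension, the $x_a$ affinely span $\mathbb R^r$ and the $\theta_\omega$ linearly span it. Throughout, $r\ge1$. For a lottery $s$, write $x(s)=\sum_a s(a)x_a$.

**Definition 2.1.** A *neutral equilibrium* is a finite family $(\lambda_\sigma,p_\sigma,s_\sigma)$ such that $\sum_\sigma\lambda_\sigma p_\sigma=\mu$, each $s_\sigma$ is supported on best responses to $p_\sigma$, and $x(s_\sigma)$ does not depend on $\sigma$.

The policy $\pi(\sigma\mid\omega)=\lambda_\sigma p_\sigma(\omega)/\mu(\omega)$ induces these posteriors. By (1), the sender is indifferent among all signals in every state, so the profile is indeed an equilibrium. It remains one under any change of her tastes $\theta_\omega$.

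**Example.** A client wants to buy the one product among $\{1,2,3\}$ that suits him. The prior is uniform, and the broker earns $a$ from selling product $a$. The broker says "2" in state 2, and "1 or 3" otherwise. After the second signal, the client chooses between products 1 and 3 by a fair coin. Both signals give the broker 2 in expectation, so this is a neutral equilibrium with lists of size at most two.

### 2.1 Interrogations

Let $S^r$ be the unit sphere in $\mathbb R^{r+1}$, and let $|\cdot|$ denote the Euclidean norm of a vector.

**Definition 2.2.** An *$r$-interrogation* of depth $k$ is a sequence of continuous maps $\nu_t:(S^r)^t\to\mathbb R_{\ge0}^\Omega\setminus\{0\}$, for $0\le t\le k$, with $\nu_0=\mu$ and

$$\nu_t(h,w)+\nu_t(h,-w)=\nu_{t-1}(h).$$

A *plan* labels each non-root node of the complete binary tree of depth $k$ by a point of $S^r$, so that siblings have opposite labels. The *history* of a node is the sequence of labels on the path from the root to it.

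One should think of a pair $\{w,-w\}$ as a question and of its two elements as the answers. A plan chooses the questions adaptively. It defines a signaling policy whose signals are the leaves: the state $\omega$ and a leaf with history $h$ have joint probability $\nu_k(h)(\omega)$. The posterior after $t$ answers is the normalization of $\nu_t$, and these posteriors form a martingale. The rounds serve only to construct the policy. In the game, the sender sends a single signal.

**Lemma 2.3 (Gromov [10]; see [16]).** For every continuous $F:(S^r)^k\to\mathbb R^r$, there is a plan such that $F$ takes the same value on the histories of all leaves.

Appendix A proves the lemma in this form.

**Proposition 2.4.** Consider a game with sender's rank at most $r$, and any $r$-interrogation for its prior. The signaling policy of some plan is part of a neutral equilibrium.

*Proof.* For $\beta>0$, let $s^\beta(p)$ choose each action $a$ with probability proportional to $\exp(\beta\,\mathbb E_{\omega\sim p}u_R(\omega,a))$. Let $p(h)$ be the normalization of $\nu_k(h)$. The map $h\mapsto x(s^\beta(p(h)))$ is continuous, so Lemma 2.3 gives a plan on whose leaves it is constant.

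Let $\beta\to\infty$ along a sequence on which the plans and the $2^k$ leaf lotteries converge. The leaf posteriors then converge as well. An action that is strictly suboptimal at a limiting posterior has limiting probability zero. The limiting lotteries still have a common feature vector. ∎

## 3 The Log-Rank Theorem

**Theorem 3.1.**

1. Every game with sender's rank at most $r$ has a neutral equilibrium, with at most $n$ signals, in which every posterior is supported on at most $r+1$ states. In particular, $H(\omega\mid\sigma)\le\log_2(r+1)$.
2. Let $u_S$ be any sender's utility of rank exactly $r$ with $n\ge r+1$, and let $\varepsilon>0$. There are a prior and a receiver's utility such that, in every equilibrium, every posterior is supported on at least $r+1$ states and $H(\omega\mid\sigma)\ge\log_2(r+1)-\varepsilon$.

The theorem yields a utility guarantee for the receiver.

**Corollary 3.2.** If the sender's rank is at most $r$ and $u_R\ge0$, then some neutral equilibrium gives the receiver at least $\frac1{r+1}\mathbb E_{\omega\sim\mu}\max_a u_R(\omega,a)$.

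*Proof.* Let $V(\omega)=\max_a u_R(\omega,a)$. At a posterior $p$, the receiver can take the best action for any one state. This gives him at least $\max_\omega p(\omega)V(\omega)$. If $p$ is supported on at most $r+1$ states, this is at least $\mathbb E_pV/(r+1)$. Average over the signals. ∎

Part 1 of Theorem 3.1 follows from the next proposition, applied with $\varphi=0$ and the interrogation of depth zero. Section 4 uses the general statement.

**Proposition 3.3.** Let $\varphi:\Delta(\Omega)\to\mathbb R$ be continuous and concave. Suppose that some $r$-interrogation for $\mu$ satisfies $\mathbb E\varphi(p_\sigma)\le C$ under every plan. Then every game with prior $\mu$ and sender's rank at most $r$ has a neutral equilibrium with at most $n$ signals, with all posteriors supported on at most $r+1$ states, and with $\mathbb E\varphi(p_\sigma)\le C$.

### 3.1 Proof of Proposition 3.3: Short Lists

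**Step 1: Extending the interrogation.** For each set $I$ of $r+2$ states, define $m_I(\nu)=\min_{\omega\in I}\nu(\omega)$. Let $\psi=\sum_I m_I$. A posterior $p$ is supported on at most $r+1$ states exactly when $\psi(p)=0$.

The vectors that are supported on $I$ and sum to zero form a space of dimension $r+1$. Identify its unit sphere with $S^r$ by a linear isometry. An *$I$-round* is defined by

$$\nu_t(h,w)=\tfrac12\Big(\nu_{t-1}(h)+m_I\big(\nu_{t-1}(h)\big)\,w\Big).$$

This vector is non-negative, since the coordinates of $w$ lie in $[-1,1]$. Its total mass is half that of $\nu_{t-1}(h)$. Hence the round satisfies Definition 2.2, and it moves the posterior $p$ to $p\pm m_I(p)w$ with equal probabilities.

Append $K$ such rounds for each $I$ to the given interrogation. By concavity, $\mathbb E\varphi(p_\sigma)\le C$ still holds under every plan.

**Step 2: Every plan nearly gives short lists.** Fix a plan, and let $p_t$ be the posterior after round $t$. If round $t$ is an $I$-round, then

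$$\mathbb E|p_t|^2-\mathbb E|p_{t-1}|^2=\mathbb E\,m_I(p_{t-1})^2\ \ge\ \big(\mathbb E\,m_I(p_{t-1})\big)^2\ \ge\ \big(\mathbb E\,m_I(p_\sigma)\big)^2 .$$

The last inequality holds because $m_I$ is concave and the posteriors form a martingale. The increments on the left are non-negative in all rounds, and they sum to at most 1. Therefore $\mathbb E\,m_I(p_\sigma)\le K^{-1/2}$ for every $I$.

**Step 3: Passing to the limit.** By Proposition 2.4, for each $K$ there is a neutral equilibrium with $\mathbb E\varphi\le C$ and $\mathbb E\psi\le2^nK^{-1/2}$.

Changing the weights $\lambda_\sigma$ while keeping $\sum\lambda_\sigma p_\sigma=\mu$ preserves Definition 2.1. By Carathéodory's theorem, we may therefore assume that there are at most $n+2$ signals, without changing $\mathbb E\varphi$ or $\mathbb E\psi$.

Let $K\to\infty$ along a sequence on which the weights, posteriors and lotteries converge. Discard the signals of limiting weight zero. The conditions of Definition 2.1 are closed, so the limit is a neutral equilibrium. It has $\mathbb E\varphi\le C$, and $\psi(p_\sigma)=0$ for all $\sigma$.

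Finally, minimize $\mathbb E\varphi$ over non-negative weights subject to the $n$ equations $\sum\lambda_\sigma p_\sigma=\mu$. A basic optimal solution uses at most $n$ signals. ∎

### 3.2 The Converse

**Lemma 3.4.** Suppose that $u_S(\omega,a)=c(\omega)+\kappa_\omega\langle\xi_\omega,x_a\rangle$, where $\kappa_\omega>0$ and the $x_a$ affinely span $\mathbb R^r$. Let $\bar\xi=\mathbb E_\mu\xi_\omega$ and $u_R(\omega,a)=\langle\bar\xi-\xi_\omega,x_a\rangle$. Then, in every equilibrium, $\mathbb E[\xi_\omega\mid\sigma]=\bar\xi$ for every signal $\sigma$.

*Proof.* Let $\bar x=\mathbb E\,x(s_\sigma)$. In any state, the sender could draw her signal from its unconditional distribution. Hence $\mathbb E[\langle\xi_\omega,x(s_\sigma)\rangle\mid\omega]\ge\langle\xi_\omega,\bar x\rangle$. Averaging over $\omega$ shows that the receiver's expected utility is at most 0.

Fix an interior point $x^\circ$ of $\operatorname{conv}\{x_a\}$, and put $d_\sigma=\bar\xi-\mathbb E[\xi_\omega\mid\sigma]$. After $\sigma$, the receiver gets $\max_a\langle d_\sigma,x_a\rangle\ge\langle d_\sigma,x^\circ\rangle$, with strict inequality unless $d_\sigma=0$. The right-hand side has expectation 0. Thus every $d_\sigma$ vanishes. ∎

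*Proof of Theorem 3.1, part 2.* Choose $r$ states with linearly independent vectors $\theta_\omega$. Their affine hull is a hyperplane that misses the origin. Take one more state, and multiply its vector by a positive number small enough to place it off this hyperplane. Call the resulting vectors $\xi_\omega$. The sender's utility now has the form in Lemma 3.4, and there is a set $L$ of $r+1$ states whose vectors are affinely independent.

Use the receiver of Lemma 3.4. Choose a full-support prior for which $\bar\xi$ lies in no affine hull of $r$ or fewer vectors $\xi_\omega$. Such priors are dense. By the lemma, every equilibrium posterior is supported on at least $r+1$ states.

Now let these priors tend to the uniform distribution on $L$. We have $\mathbb E\,p_\sigma(\Omega\setminus L)=\mu(\Omega\setminus L)\to0$, and every posterior has mean $\bar\xi$. By Markov's inequality and affine independence, $p_\sigma$ tends in probability to the uniform distribution on $L$, uniformly over equilibria. Hence $H(\omega\mid\sigma)\to\log_2(r+1)$. ∎

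## 4 Many Independent Issues

An *issue* is a function $X_i:\Omega\to\{0,1\}$. At a posterior $p$, the best guess of $X_1,\dots,X_N$ makes

$$\operatorname{err}(p)=\sum_{i=1}^N\min\{p(X_i=0),\,p(X_i=1)\}$$

mistakes in expectation. This function is continuous and concave. The issues may have different distributions, and the state may contain further information.

**Theorem 4.1.**

1. Suppose that the sender's rank is at most $r$, and that $X_1,\dots,X_N$ are mutually independent under $\mu$. There is a neutral equilibrium in which every posterior is supported on at most $r+1$ states and
$$\mathbb E\operatorname{err}(p_\sigma)\le27\sqrt{rN}.$$
2. For every $1\le r\le N$, there is a game with sender's rank $r$ and $N$ independent uniform issues in which every equilibrium has $\mathbb E\operatorname{err}(p_\sigma)\ge\sqrt{rN}/10$.

The proof uses three known facts about log-concave densities.

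- **(F1)** If a density $e^{-V}$ on a convex set satisfies $\nabla^2V\succeq M$ for a fixed positive definite matrix $M$, then its covariance matrix is at most $M^{-1}$ (Brascamp and Lieb [4]).
- **(F2)** Marginals of log-concave densities are log-concave (Prékopa [17]).
- **(F3)** If $Y$ has a log-concave density $\rho$ and standard deviation $d$, then $\min\{\mathbb P(Y\le\tau),\mathbb P(Y>\tau)\}\le\sqrt3\,d\,\rho(\tau)$ at every interior point $\tau$ of its support (Bobkov [3, Proposition 4.1]).

### 4.1 Proof of the Upper Bound

Discard constant issues. If $N\le r$, then $\operatorname{err}\le N\le\sqrt{rN}$ and Theorem 3.1 suffices. So assume that $N\ge r+1$. By Proposition 3.3, it is enough to construct an $r$-interrogation that meets the bound under every plan.

#### Step 1: Constructing the Interrogation

Let $\gamma$ be the standard Gaussian distribution conditioned on $[-R,R]$. Define thresholds $\tau_i$ by $\gamma((\tau_i,R])=\mu(X_i=1)$. Take $R\ge1$ large enough that the density of $\gamma$ is at most $1/2$ and $|\tau_i|\le R-1$ for all $i$.

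Given $\omega$, the sender privately draws a vector $Z$ from $\gamma^N$, conditioned on $\mathbf 1[Z_i>\tau_i]=X_i(\omega)$ for all $i$. Since the issues are independent, the unconditional distribution of $Z$ is $\gamma^N$.

Fix an integer $J$ with $2^J\ge N$. Set $\delta=(4\cdot2^JR\sqrt N)^{-1}$, and fix an integer $K>N4^N/\delta^2$. The interrogation has phases $j=1,\dots,J$. Each phase contains $K$ rounds for each set $I$ of $r+1$ coordinates, in a fixed order. In a round for $I$, we identify $S^r$ with the unit vectors of $\mathbb R^N$ supported on $I$.

We maintain a matrix $Q$, initially the identity $\mathrm{Id}$. In a round of phase $j$, the answer $w$ determines the vector

$$v=\delta B^{1/2}w,\qquad\text{where } B=4^j\,\mathrm{Id}-Q .$$

This answer is given with probability $(1+\langle v,Z\rangle)/2$, and $Q$ is then replaced by $Q+vv^\top$.

The update replaces $B$ by $B^{1/2}(\mathrm{Id}-\delta^2ww^\top)B^{1/2}$, so $B$ stays positive semidefinite. Starting a new phase only increases $B$. Also $|v|\le\delta2^J$, so $|\langle v,z\rangle|\le1/4$ on $[-R,R]^N$. The vector $v$ is continuous in the history and odd in the last answer. Therefore

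$$\nu_t(h)(\omega)=\mu(\omega)\,\mathbb E\Big[\prod_{l\le t}\frac{1+\langle v_l,Z\rangle}{2}\ \Big|\ \omega\Big]$$

defines an $r$-interrogation.

Fix any plan. After $t$ answers, the posterior density of $Z$ on $[-R,R]^N$ is

$$f(z)=e^{-V(z)}\ \propto\ e^{-|z|^2/2}\prod_{l\le t}\big(1+\langle v_l,z\rangle\big).$$

Its potential has Hessian $\nabla^2V=\mathrm{Id}+\sum_l v_lv_l^\top/(1+\langle v_l,z\rangle)^2$. Consequently,

$$\tfrac12Q\preceq\nabla^2V\preceq2Q. \tag{2}$$

Let $Q_j$ be the matrix at the end of phase $j$, with $Q_0=\mathrm{Id}$. These matrices increase with $j$, and $Q_j\preceq4^j\,\mathrm{Id}$. Let $U_j$ be the span of the eigenvectors of $Q_j$ with eigenvalues below $4^j/2$. It consists of the directions that the adversary has protected at scale $j$. Note that $U_0=\{0\}$.

**Lemma 4.2.** Along every history, $\dim U_j\le r$.

*Proof.* Suppose otherwise, and let $\hat B=\mathrm{Id}-4^{-j}Q_j$. Then $0\preceq\hat B\preceq\mathrm{Id}$, and $\hat B$ has at least $r+1$ eigenvalues above $1/2$.

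The sum of its principal minors of order $r+1$ is the elementary symmetric polynomial of degree $r+1$ in its eigenvalues. This sum is at least $2^{-(r+1)}\ge2^{-N}$. Hence some principal submatrix $\hat B_I$ has determinant at least $4^{-N}$. All eigenvalues of $\hat B_I$ lie in $[0,1]$, so the smallest is at least $4^{-N}$.

Throughout phase $j$ we had $B\succeq4^j\hat B$. Each of the $K$ rounds for $I$ therefore increased the trace of $Q$ by $\delta^2w^\top Bw\ge\delta^24^{j-N}$. This gives $\operatorname{tr}Q_j>N4^j$, a contradiction. ∎

#### Step 2: Splitting the Final Uncertainty by Scale

Let $P_j$ be the orthogonal projection onto $U_j$, and let $\Pi_j$ be the orthogonal projection onto $U_{j-1}+U_j$. Put $\ell_{j,i}=|\Pi_je_i|$, where $e_i$ is the $i$th unit vector. These numbers are *determined by the end of phase $j$*. By Lemma 4.2,

$$\sum_i\ell_{j,i}^2=\operatorname{tr}\Pi_j\le2r. \tag{3}$$

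**Lemma 4.3.** At every leaf, the posterior standard deviation $d_i$ of $Z_i$ satisfies

$$d_i\le2^{1-J}+6\sum_{j=1}^J2^{-j}\ell_{j,i}.$$

*Proof.* For $g\in\mathbb R^N$, let $\|g\|$ be the standard deviation of $\langle g,Z\rangle$ at the leaf. This is a seminorm. By (2) and (F1), the covariance matrix at the leaf is at most $2Q_J^{-1}$, and hence at most $2Q_j^{-1}$ for every $j$. On $U_j^\perp$, the eigenvalues of $Q_j$ are at least $4^j/2$. Thus

$$\|(\mathrm{Id}-P_j)g\|\le2^{1-j}|g|\qquad(0\le j\le J). \tag{4}$$

Since $P_0=0$, we can write

$$e_i=(\mathrm{Id}-P_J)e_i+\sum_{j=1}^J(P_j-P_{j-1})e_i .$$

The first term has seminorm at most $2^{1-J}$. For the $j$th summand, put $g=\Pi_je_i$. Then

$$(P_j-P_{j-1})e_i=(P_j-P_{j-1})g=(\mathrm{Id}-P_{j-1})g-(\mathrm{Id}-P_j)g .$$

By (4), its seminorm is at most $(2^{2-j}+2^{1-j})\ell_{j,i}=6\cdot2^{-j}\ell_{j,i}$. ∎

#### Step 3: Counting the Mistakes

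Let $D_{j,i}$ be the posterior density of $Z_i$ at the threshold $\tau_i$ after phase $j$. At every point $z$, the density at a node is the probability-weighted average of the densities at its two children. Hence $(D_{j,i})_j$ is a martingale, and $\mathbb ED_{j,i}=D_{0,i}\le1/2$.

**Lemma 4.4.** Always $D_{j,i}\le2^j$. Consequently, $\mathbb ED_{j,i}^2\le2^{j-1}$.

*Proof.* Let $f=e^{-V}$ be the density after phase $j$. By (2), $\partial_i^2V\le2\cdot4^j$. Take $z\in[-R,R]^N$ with $z_i=\tau_i$, and $0\le\eta\le2^{-j}$. The points $z\pm\eta e_i$ lie in the box. By the inequality of arithmetic and geometric means,

$$f(z+\eta e_i)+f(z-\eta e_i)\ge2f(z)e^{-4^j\eta^2}\ge2f(z)(1-4^j\eta^2).$$

Integrating over $\eta$ and the other coordinates of $z$ gives $1\ge\frac43\,2^{-j}D_{j,i}$. ∎

By (F2) and (F3), at each leaf we have $\operatorname{err}(p_\sigma)\le\sqrt3\sum_id_iD_{J,i}$.

Because $\ell_{j,i}$ is known after phase $j$, the martingale property lets us replace the final density by the density at that phase. Together with Cauchy–Schwarz, (3) and Lemma 4.4, this gives

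$$\mathbb E\sum_i\ell_{j,i}D_{J,i}=\mathbb E\sum_i\ell_{j,i}D_{j,i}\le\sqrt{2r}\cdot\sqrt{N2^{j-1}}=2^{j/2}\sqrt{rN}.$$

Lemma 4.3 now yields

$$\mathbb E\operatorname{err}(p_\sigma)\le\sqrt3\Big(2^{-J}N+6\sqrt{rN}\sum_{j\ge1}2^{-j/2}\Big)\le\sqrt3\,\big(7+6\sqrt2\big)\sqrt{rN}<27\sqrt{rN}.$$

The plan was arbitrary, so Proposition 3.3 completes the proof. ∎

### 4.2 Proof of the Lower Bound

Let $\omega$ be uniform on $\{-1,1\}^N$, with one issue per coordinate. Choose $r$ disjoint blocks of $k=\lfloor N/r\rfloor\ge N/(2r)$ coordinates each. Let $\xi_\omega\in\mathbb R^r$ be the vector of block sums. Take $A=\{0,e_1,\dots,e_r\}$, $u_S(\omega,a)=\langle\xi_\omega,a\rangle$ and $u_R=-u_S$. By Lemma 3.4, in every equilibrium each block sum has posterior mean zero after every signal.

Fix a block. Let $Y$ be its sum, let $\hat Y$ be its sum under the best guess given $\sigma$, and let $M$ be the number of mistakes in it. Then $|Y-\hat Y|\le2M$. Moreover,

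$$|\hat Y|=\big|\mathbb E[\hat Y-Y\mid\sigma]\big|\le2\,\mathbb E[M\mid\sigma].$$

It follows that $\mathbb E|Y|\le4\,\mathbb EM$. By Hölder's inequality, $\mathbb E|Y|\ge(\mathbb EY^2)^{3/2}/(\mathbb EY^4)^{1/2}\ge\sqrt{k/3}$. Summing over the blocks gives

$$\mathbb E\operatorname{err}(p_\sigma)\ge\frac r4\sqrt{k/3}\ge\frac14\sqrt{rN/6}>\frac{\sqrt{rN}}{10}.\qquad∎$$

## 5 Approximating the Receiver's Optimum

In this section, games are given by explicit rational tables. Let $\mathrm{OPT}_R$ be the receiver's best expected utility over all equilibria, neutral or not.

**Theorem 5.1.**

1. For every fixed $r$, a receiver-optimal neutral equilibrium of a game with sender's rank at most $r$ can be computed in polynomial time. If $u_R\ge0$, it gives the receiver at least a $1/(r+1)$ share of his full-information utility, and hence of $\mathrm{OPT}_R$.
2. Fix $r\ge3$ and $0<\varepsilon<1/4$. For games with sender's rank at most $r$ and utilities in $[0,1]$, it is NP-hard to distinguish $\mathrm{OPT}_R\ge1-\varepsilon$ from $\mathrm{OPT}_R\le\frac1{r+1}+\varepsilon$.

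Taking $r$ large shows that, in general games with utilities in $[0,1]$, it is NP-hard to approximate $\mathrm{OPT}_R$ within any constant factor, or within any additive constant below 1.

### 5.1 The Algorithm

Compute a rational representation (1) of least dimension by Gaussian elimination, and pad it with zeros to dimension $r$. For $T\subseteq A$, write $x_T=\{x_a:a\in T\}$. For $y\in\mathbb R^r$, let $\mathcal T(y)$ be the family of sets $T$ with $|T|\le r+1$ and $y\in\operatorname{conv}x_T$. Fix an action $a_T$ in each non-empty $T$. Consider the following linear program $\mathrm{LP}(y)$, with a variable $\nu_T\in\mathbb R_{\ge0}^\Omega$ for each $T\in\mathcal T(y)$:

$$\begin{aligned}
\text{maximize}\quad&\sum_T\langle\nu_T,u_R(\cdot,a_T)\rangle\\
\text{subject to}\quad&\sum_T\nu_T=\mu,\\
&\langle\nu_T,u_R(\cdot,a)-u_R(\cdot,a')\rangle\ge0\qquad(T\in\mathcal T(y),\ a\in T,\ a'\in A).
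\end{aligned}$$

A feasible solution gives a neutral equilibrium of the same value. Each non-zero $\nu_T$ is a signal, which the receiver answers by a lottery over $T$ with feature vector $y$.

Conversely, take a neutral equilibrium with feature vector $y$. By Carathéodory's theorem, the support of each $s_\sigma$ contains some $T\in\mathcal T(y)$. Adding $\lambda_\sigma p_\sigma$ to that $\nu_T$, for each $\sigma$, gives a feasible solution of the same value.

It remains to restrict the search over $y$. Suppose that $\mathcal T(y)\ne\emptyset$, and let $y^*$ be a vertex of the polytope $\bigcap_{T\in\mathcal T(y)}\operatorname{conv}x_T$. Then $\mathcal T(y^*)\supseteq\mathcal T(y)$, so $y^*$ is at least as good as $y$.

For each $T\in\mathcal T(y)$, take a minimal $T'\subseteq T$ with $y^*\in\operatorname{conv}x_{T'}$. The point $y^*$ lies in the relative interior of each of these hulls. Since it is a vertex of the polytope, the affine hulls of the sets $x_{T'}$ meet only at $y^*$. By a dimension count, at most $r$ of them already meet only at $y^*$.

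We can therefore enumerate $m^{O(r^2)}$ rational candidates for $y^*$ and solve the program for each. Corollary 3.2 gives the utility guarantee. This proves part 1. ∎

The same method computes the equilibria of Theorems 3.1 and 4.1 in polynomial time for fixed $r$. Index each variable also by a set of at most $r+1$ states on which it must be supported. For Theorem 4.1, index it further by a guess of the non-constant issues, and minimize the expected number of mistakes. By independence, there are at most $n$ such guesses.

### 5.2 The Matching Hardness Result

We use the following result, with utilities rescaled to $[0,1]$.

**Lemma 5.2 ([1, Proposition 3.7]).** Given a finite set $P\subseteq\Delta(\Omega)$ of rational posteriors, one can construct in polynomial time an action set $A_0\supseteq\{a_p:p\in P\}$ and a utility $u_0:\Omega\times A_0\to[0,1]$ such that $a_p$ is optimal at a posterior $q$ if and only if $q=p$.

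We reduce from Exact Cover, which is NP-complete [12]. The input consists of non-empty subsets $S_1,\dots,S_k$ of a set $E$. The question is whether some of them partition $E$. Fix a rational $0<\delta\le\varepsilon/2$.

#### Step 1: Constructing the Game

**States and prior.** There are *heavy* states $h_0,\dots,h_r$, each of probability $(1-\delta)/(r+1)$. The *light* states share the remaining probability equally. They are the elements of $E$, the *anchors* $g_1,\dots,g_k$ and the *switches* $v_1,\dots,v_k$. Let $G_0$ consist of $h_0$ and all the light states, and let $G_j=\{h_j\}$ for $j\ge1$.

**Special posteriors.** Put $\eta=1/(3k+3)$ and $t_i=3i\eta$. The set $P$ contains the following posteriors, each with a parameter $t(p)\in[0,1]$:

- the uniform distribution $p_i^-$ on $\{g_i,v_i\}$, with parameter $t_i$;
- the uniform distribution $p_i^+$ on $\{g_i,v_i\}\cup S_i$, with parameter $t_i+\eta$;
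- the point mass on each $h_j$, with parameter 1 if $j=3$ and parameter 0 otherwise.

**The receiver.** Apply Lemma 5.2 to $P$. An action is a pair $(j,b)$ of a *guess* $j\in\{0,\dots,r\}$ and an element $b\in A_0$. Set

$$u_R(\omega,(j,b))=(1-\delta)\,\mathbf 1[\omega\in G_j]+\delta\,u_0(\omega,b).$$

A best response optimizes the two components separately.

**The sender.** Features lie in $\mathbb R^{r+1}$, with coordinates numbered $0,\dots,r$. Define

$$y(t)=\big(1+2r,\ -2+t,\ -2+t^2,\ -2-t-t^2,\ -2,\dots,-2\big).$$

For $t\in[0,1]$, every coordinate other than coordinate 0 lies in $[-4,-1]$. The action $(j,b)$ has feature vector $y(t(p))$ if $b=a_p$ for some $p\in P$. Otherwise it has the unit vector $e_j$. The sender's utility from a feature vector $x$ is

$$\begin{cases}
-x_j&\text{in state }h_j,\\
x_0&\text{at an element or an anchor},\\
2t_ix_1-x_2&\text{at the switch }v_i .
\end{cases}$$

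The coordinates of every feature vector sum to 1, so the sender's rank is at most $r$. Her utility can be rescaled to $[0,1]$ without changing the rank or the equilibria. Along the curve $y(t)$, her utility at $v_i$ is a constant minus $(t-t_i)^2$.

#### Step 2: An Exact Cover Gives a Good Equilibrium

The sender reveals each heavy state. For each $i$, she pools the support of $p_i^+$ if $S_i$ is in the cover, and the support of $p_i^-$ otherwise. These sets partition the light states. At each resulting posterior $p$, the receiver guesses correctly and plays $a_p$. This is a best response, and it gives him at least $1-\delta$.

In states $h_1$ and $h_2$, the sender gets her preferred parameter 0. In state $h_3$, she gets her preferred parameter 1. At $v_i$, her parameter is within $\eta$ of $t_i$, while every other available parameter is at distance at least $2\eta$. In all other states she is indifferent. Thus the profile is an equilibrium.

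#### Step 3: Without an Exact Cover, Every Equilibrium Is Bad

Fix an equilibrium. Call a signal *active* if the receiver plays some $a_p$ after it with probability $\alpha>0$. Its posterior is then $p$, and his guess is the unique $j$ with $p(G_j)=1$. Its expected feature vector is therefore

$$x=\alpha\,y(t(p))+(1-\alpha)e_j. \tag{5}$$

The expected feature vector of an inactive signal is the distribution of the guess. In particular, its coordinates lie in $[0,1]$.

**Every signal has $x_0\le1$.** Suppose not. Elements and anchors use only signals with the maximal $x_0$, which exceeds 1. These signals are active, so their posteriors have the form $p_i^\pm$. By (5), they have $x_0=1+2r\alpha$, so they all have the same $\alpha$.

The posteriors $p_i^-$ and $p_i^+$ cannot both occur. Indeed, $v_i$ would then use both, although the first gives her $\alpha\eta^2$ more. So exactly one of them occurs, and it carries all the prior mass of $g_i$. It is uniform, and light states are equally likely, so it carries all the mass of each state in its support. Every element thus belongs to exactly one $S_i$ for which $p_i^+$ occurs. This is an exact cover, a contradiction.

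**No signal is active.** An active signal with guess 0 would have $x_0>1$. So every active signal reveals some $h_j$ with $j\ge1$. It has $x_0=\alpha(1+2r)\le1$, and hence $\alpha\le1/7$. By (5), it satisfies

$$x_j\ge1-5\alpha>0,\qquad x_{j'}<0\quad\text{for all } j'\notin\{0,j\}.$$

Suppose that such a signal exists, and pick $j'\notin\{0,j\}$. The sender can get positive utility in state $h_{j'}$, so every signal she uses there has $x_{j'}<0$. Such a signal is active, and hence reveals $h_{j'}$. But then it has $x_{j'}>0$, a contradiction.

**The receiver's utility.** All signals are inactive, so in state $h_j$ the sender minimizes the probability of the guess $j$. Fix any used signal, and let $x$ be its guess distribution. The state $h_j$ is guessed correctly with probability at most $x_j$, and $\sum_jx_j=1$. The overall probability of a correct guess is therefore at most $\frac1{r+1}+\delta$. The receiver's utility is at most $\frac1{r+1}+2\delta$, which proves part 2. ∎

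## 6 Discussion

**Issues with more values.** An issue with $q$ values can be generated from $q-1$ independent bits. Adjoining these bits to the state does not change the sender's rank, and a neutral equilibrium of the enlarged game projects to one of the original game. Theorem 4.1 therefore gives at most $27\sqrt{r(q-1)N}$ expected mistakes for $N$ independent issues with at most $q$ values each. We do not know whether any dependence on $q$ is necessary.

**Partly aligned senders.** Neutral equilibria rely on indifference, as do the equilibria of [6, 14]. A small high-rank perturbation of the sender's utility may leave them only approximate equilibria. The same construction also tolerates a large aligned component in this approximate sense. Suppose that the receiver guesses $N$ independent binary issues, and that $u_R$ is the fraction he gets right. Let $u_S$ be $u_R$ plus a bias of rank at most $r$ and of arbitrary size. Apply Theorem 4.1 to the bias alone. The receiver best-responds exactly, and no deviation changes the sender's expected bias term. Her ex-ante gain from any deviation is therefore at most $27\sqrt{r/N}$.

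**Further research.** When $r$ is part of the input, finding an equilibrium with lists of size at most $r+1$ is a total search problem. For $n>r+1$, babbling does not solve it. Is it complete for PPAD or PPA? It would also be interesting to settle the approximation threshold below rank three, and to implement Theorem 4.1 in time polynomial in $N$ for natural succinct games.

## References

1. Y. Babichenko, I. Talgam-Cohen, H. Xu and K. Zabarnyi. Algorithmic cheap talk. arXiv:2311.09011, version of September 2024.
2. M. Battaglini. Multiple referrals and multidimensional cheap talk. *Econometrica* 70, 2002.
3. S. G. Bobkov. Isoperimetric and analytic inequalities for log-concave probability measures. *Annals of Probability* 27, 1999.
4. H. J. Brascamp and E. H. Lieb. On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation. *Journal of Functional Analysis* 22, 1976.
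5. A. Chakraborty and R. Harbaugh. Comparative cheap talk. *Journal of Economic Theory* 132, 2007.
6. A. Chakraborty and R. Harbaugh. Persuasion by cheap talk. *American Economic Review* 100, 2010.
7. V. P. Crawford and J. Sobel. Strategic information transmission. *Econometrica* 50, 1982.
8. R. Eldan. Thin shell implies spectral gap up to polylog via a stochastic localization scheme. *Geometric and Functional Analysis* 23, 2013.
9. R. Eldan, F. Koehler and O. Zeitouni. A spectral condition for spectral gap: fast mixing in high-temperature Ising models. *Probability Theory and Related Fields* 182, 2022. arXiv:2007.08200.
10. M. Gromov. Isoperimetry of waists and concentration of maps. *Geometric and Functional Analysis* 13, 2003.
11. M. O. Jackson and H. F. Sonnenschein. Overcoming incentive constraints by linking decisions. *Econometrica* 75, 2007.
12. R. M. Karp. Reducibility among combinatorial problems. In *Complexity of Computer Computations*, 1972.
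13. G. Levy and R. Razin. On the limits of communication in multidimensional cheap talk: a comment. *Econometrica* 75, 2007.
14. E. Lipnowski and D. Ravid. Cheap talk with transparent motives. *Econometrica* 88, 2020.
15. E. Lipnowski and D. Ravid. Communicating about endogenous issues. arXiv:2609.00380, 2026.
16. Y. Memarian. On Gromov's waist of the sphere theorem. *Journal of Topology and Analysis* 3, 2011. arXiv:0911.3972.
17. A. Prékopa. On logarithmic concave measures and functions. *Acta Scientiarum Mathematicarum* 34, 1973.
18. R. S. Simon, S. Spież and H. Toruńczyk. The existence of equilibria in certain games, separation for families of convex functions and a theorem of Borsuk–Ulam type. *Israel Journal of Mathematics* 92, 1995.

## A Omitted Proof in Section 2

### A.1 Proof of Lemma 2.3

This is the standard characteristic-class argument; compare [10, 16]. Let $d=2^k-1$ be the number of internal nodes. Denote the children of an internal node $b$ by $b0$ and $b1$. A plan is determined by the labels $w_{b0}$, so the plans form the closed manifold $\mathcal M=(S^r)^d$.

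The automorphism group $G$ of the rooted tree has order $2^d$, and it acts on $\mathcal M$ by permuting the labels. The action is free. Indeed, a non-trivial automorphism exchanges some pair of siblings, and siblings have opposite labels.

For a plan and an internal node $b$, let $\Phi_b\in\mathbb R^r$ be the average of $F$ over the leaves below $b0$, minus its average over the leaves below $b1$. The map $\Phi=(\Phi_b)_b:\mathcal M\to(\mathbb R^r)^d$ is continuous. It is equivariant when $G$ acts on the target by the corresponding signed permutations. It thus defines a section of a vector bundle of rank $rd$ over the closed $rd$-dimensional manifold $\mathcal M/G$. The bundle does not depend on $F$.

Consider the test function $F_0(w_1,\dots,w_k)=\sum_tPw_t$, where $P:\mathbb R^{r+1}\to\mathbb R^r$ deletes the last coordinate. In $\Phi_b$, the labels on the path to $b$ cancel, and the labels below its children average to zero. Hence $\Phi_b=2Pw_{b0}$.

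This map vanishes exactly when every label is one of the two poles. There are $2^d$ such plans, and all are transversal zeros. Since the action is free, they form a single orbit. The bundle therefore has a section with exactly one zero, which is transversal. Its top Stiefel–Whitney class is thus non-zero, and every continuous section has a zero.

In particular, $\Phi=0$ at some plan for the given $F$. By induction from the leaves to the root, $F$ takes the same value at all leaves of that plan. ∎
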